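\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\D}{\mathbf{D}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\defeq}{\triangleq}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{A Short Convergence Proof for\\ Online Convex Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
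\maketitle

\begin{abstract}
Convex matrix factorization learns basis vectors that are convex combinations of data samples. Agarwal, Peng and Milenkovic~\cite{apm} gave an online algorithm for this problem that stores a constant number of samples, and their main theorem asserts almost sure convergence to stationarity. We prove this theorem in about one page, under weaker assumptions. The proof consists of a variance computation, one telescoping sum and a passage to subsequences. It needs no rate for random coordinate descent, no quasi-martingale theorem and no empirical process theory. As in the work of Mairal et al.~\cite{mbps}, convergence means that the dictionaries approach the set of stationary points. A separate example shows that the theorem has to be read this way, since its assumptions do not force the dictionaries to have a single limit.
\end{abstract}

\section{Introduction}\label{sec:intro}

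Matrix factorization (MF) describes a dataset through a small basis, or dictionary, in which each sample has a sparse code. The convex MF model of Ding, Li and Jordan~\cite{dlj} makes the basis interpretable by confining it to the convex hull of the data. The online MF method of Mairal, Bach, Ponce and Sapiro~\cite{mbps} makes the computation scalable by minimizing a running average of quadratic surrogates. Agarwal, Peng and Milenkovic~\cite{apm} combined the two in \emph{online cvxMF}. Each basis vector is kept in the convex hull of a few stored samples, its representative region, and each new sample may replace one stored sample.

The difficulty in analyzing online cvxMF is that the surrogate is minimized only over the current representative regions. The proof outlined in~\cite[Section~4.1]{apm} treats the resulting error quantitatively. A bound for random coordinate descent and a volume estimate give a nonlinear recurrence for the expected error, and hence a rate $O(t^{-2/(m+2)})$ in dimension $m$. This rate yields a summability statement for the distance between the iterates and the exact minimizers, after which a quasi-martingale analysis in the manner of~\cite{mbps} is carried out. General treatments of stochastic majorization-minimization with inexact minimization~\cite{mmtv,lyu} also control the error quantitatively. Like~\cite{mbps,mairal}, they further rely on a uniform rate of convergence of the empirical loss to the expected loss.

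Two observations remove these steps. First, the algorithm always does at least as well as overwriting one basis vector with the new sample. The expected gain of such a step must tend to zero, and this alone forces every limit of the dictionaries to minimize the corresponding limit of the surrogates. \emph{No rate is needed.} Second, the surrogates lie in a finite-dimensional space. Comparing them with their conditional means, instead of with the empirical loss, reduces uniform convergence to a one-line variance bound. Both observations enter through the same telescoping sum.

The main theorem of~\cite{apm} is worded as convergence to ``a stationary point'', and is presented there as the same guarantee as that of~\cite{mbps}. In~\cite{mbps}, the proposition titled ``Convergence to a stationary point'' states that the distance to the set of stationary points of the constrained problem tends to zero. This is the statement we prove. We obtain a single limit whenever the stationary set is totally disconnected, and we show by example that a single limit need not exist in general.

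Several ingredients are borrowed. The use of the surrogate value as a potential, the combination of summability with slow variation, and the final tangency argument come from~\cite{mbps}; see also~\cite{mairal,rsl}. The telescoping step is of the Robbins--Siegmund type~\cite{rs}. Working in a finite-dimensional space of surrogates is familiar from online EM~\cite{cm} and is developed for majorization-minimization in~\cite{dfhw}. That trial points with full support find a minimum is the principle of random search~\cite{sw}. Our example adapts the classical spiraling gradient flows of~\cite{pdm,ama}. What we contribute is the rate-free argument assembled from these ideas, and the realization of a spiral within online cvxMF.

Sections~\ref{sec:model} and~\ref{sec:algo} recall the problem and the algorithm. Section~\ref{sec:conv} contains the theorem and its complete proof. The Supplement contains the example, which the proof does not use.

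\section{Notation and Problem Formulation}\label{sec:model}

We write $[k]=\{1,\dots,k\}$ and $a_+=\max\{a,0\}$. The $i$th column of a matrix $\D$ is $\D[i]$, and $\D^{i\leftarrow x}$ is $\D$ with that column replaced by $x$. Vectors and matrices carry the Euclidean inner product and norm.

The data are independent copies of a random vector $X$ with law $\mu$, taking values in a compact convex set $\cC\subset\R^m$. In~\cite{apm}, $\cC$ is the convex hull of $k$ clusters; we need no cluster structure. The admissible dictionaries form the compact convex set
\[
\cK\defeq\{\D\in\R^{m\times k}:\ \D[i]\in\cC \text{ for all } i\in[k]\}.
\]
For a sparsity parameter $\lambda>0$, the cost of a code $\alpha\in\R^k$, the loss and the approximation error are
\[
f(x,\alpha,\D)\defeq\tfrac12\norm{x-\D\alpha}^2+\lambda\norm{\alpha}_1,\qquad
\ell(x,\D)\defeq\min_{\alpha}f(x,\alpha,\D),\qquad
g(\D)\defeq\E\,\ell(X,\D).
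\]
These are defined for all $\D\in\R^{m\times k}$. To enforce their assumptions, the authors of~\cite{apm} suggest adding positive multiples of $\norm{\alpha}^2$ and $\norm{\D}^2$. Our proof is unchanged if either term is included in $f$.

The goal is to minimize $g$ over $\cK$. The set of stationary points of this problem is
\[
\cS\defeq\{\D\in\cK:\ \langle\nabla g(\D),\U-\D\rangle\ge0\text{ for all }\U\in\cK\}.
\]

\section{Online Algorithm}\label{sec:algo}

For each $i\in[k]$, online cvxMF~\cite[Algorithm~2]{apm} stores a representative set of $N_i\ge1$ samples whose convex hull contains the $i$th basis vector. The initial sets are the K-means clusters of a preliminary batch, and the columns of $\D_0$ are their means. Iteration $t\ge1$ has three steps, with ties broken by any measurable rule.
\begin{enumerate}
\item Draw $x_t\sim\mu$ and a uniform index $i_t\in[k]$, independently of each other and of the past.
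\item Compute a code $\alpha_t$ minimizing $f(x_t,\cdot,\D_{t-1})$, and form the surrogate
\[
\hat g_t\defeq\frac1t\sum_{n=1}^t q_n,\qquad\text{where } q_n(\D)\defeq f(x_n,\alpha_n,\D).
\]
\item Either keep the $i_t$th representative set, or replace one of its members by $x_t$. Choose this option and the dictionary $\D_t$ jointly to minimize $\hat g_t(\D_t)$, with each column of $\D_t$ in the convex hull of its representative set.
\end{enumerate}
Keeping the set leaves the old dictionary feasible, and any replacement makes the new sample a feasible value for column $i_t$. Therefore $\D_t\in\cK$ and
\begin{equation}\label{eq:step}
\hat g_{t+1}(\D_{t+1})\le\min\bigl\{\hat g_{t+1}(\D_t),\ \hat g_{t+1}(\D_t^{\,i_{t+1}\leftarrow x_{t+1}})\bigr\}.
\end{equation}
The proof uses nothing else about the representative regions.

\section{Convergence Analysis}\label{sec:conv}

We list the three assumptions of~\cite{apm}, each followed by the part of it that we use.
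\begin{enumerate}[label=(\textbf{A}.\arabic*)]
\item \textbf{Bounded skewness.} For some $\kappa>0$, every ball $B$ centered in $\cC$, of radius at most $\diam\cC$, satisfies $\mu(B)\ge\kappa\vol(B)/\vol(\cC)$. We use only that $\supp\mu=\cC$.
\item \textbf{Strongly convex surrogates.} The Hessians of the $\hat g_t$ are bounded below by some $\kappa_1>0$. We use this only for large $t$, and $\kappa_1$ may depend on the sample path.
\item \textbf{Smooth approximation error.} The functions $\ell$ and $g$ are continuously differentiable, and $g$ is Lipschitz on $\cK$. We use only that $g$ is differentiable at the points of $\cK$.
\end{enumerate}

\subsection{Main Results}

\begin{theorem}[{\cite[Theorem~1]{apm}}]\label{thm:main}
Assume (A.1)--(A.3). Almost surely, every limit point of $\{\D_t\}$ is stationary, and hence $\dist(\D_t,\cS)\to0$. If $\cS$ is totally disconnected, for instance finite or countable, then $\D_t$ converges almost surely to a single point of $\cS$.
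\end{theorem}

The proof rests on two lemmas. Lemma~\ref{lem:sum} is the only probabilistic estimate. Lemma~\ref{lem:min} deduces from it that the representative regions impose no restriction in the limit.

Let $\cQ$ be the finite-dimensional space of polynomials of degree at most two on $\R^{m\times k}$. Give it a Euclidean norm, scaled so that $\sup_{\cK}|q|\le\norm q$. Comparison with the zero code gives $\lambda\norm{\alpha_t}_1\le\frac12\norm{x_t}^2$, so the codes are bounded. Hence, for a deterministic constant $M$,
\begin{equation}\label{eq:slow}
\norm{q_t}\le M,\qquad \norm{\hat g_t}\le M,\qquad
\norm{\hat g_{t+1}-\hat g_t}=\frac{\norm{q_{t+1}-\hat g_t}}{t+1}\le\frac{2M}{t+1}.
\end{equation}
Let $\E_t$ denote integration over $(x_{t+1},i_{t+1})$ with the past held fixed, and put
\[
\bar g_t\defeq\frac1t\sum_{n=1}^t\E_{n-1}q_n\in\cQ .
\]
Since $q_n\ge\ell(x_n,\cdot)$, we have $\bar g_t\ge g$ on all of $\R^{m\times k}$. We track the expected \emph{gain} of a step and the \emph{slack} of the surrogate, both of which are nonnegative:
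\[
G_t\defeq\E_t\bigl[\hat g_{t+1}(\D_t)-\hat g_{t+1}(\D_{t+1})\bigr],\qquad
r_t\defeq\norm{\hat g_t-\bar g_t}+\bigl(\bar g_t(\D_t)-g(\D_t)\bigr).
\]

\begin{lemma}\label{lem:sum}
Almost surely, $\displaystyle\sum_{t\ge1}\Bigl(G_t+\frac{r_t}{t+1}\Bigr)<\infty$.
\end{lemma}

\begin{lemma}\label{lem:min}
Almost surely, the following holds. Whenever $t_j\to\infty$ and $\hat g_{t_j}\to q$ in $\cQ$, the dictionaries $\D_{t_j}$ converge to the unique minimizer of $q$ on $\cK$.
\end{lemma}

The next result is proved in the Supplement. It shows that Theorem~\ref{thm:main} would be false if it claimed a single limit in all cases, or if stationarity meant $\nabla g=0$.

\begin{proposition}\label{prop:spiral}
There is an instance with $k=1$ and $m=3$ that satisfies (A.1)--(A.3), in which $\nabla g$ has no zero on $\cK$ and, with positive probability, $\{\D_t\}$ does not converge.
\end{proposition}

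\subsection{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
The martingale differences $q_n-\E_{n-1}q_n$ are orthogonal and have second moment at most $M^2$. Thus $\E\norm{\hat g_t-\bar g_t}\le M/\sqrt t$.

Let $u_t\defeq\hat g_t(\D_t)\in[0,M]$. We have $(t+1)\hat g_{t+1}(\D_t)=tu_t+\ell(x_{t+1},\D_t)$, and therefore
\[
u_t-\E_tu_{t+1}=G_t+\frac{u_t-g(\D_t)}{t+1}\ \ge\ G_t+\frac{r_t-2\norm{\hat g_t-\bar g_t}}{t+1}.
\]
Take expectations and sum over $t$. The left side telescopes, so
\[
\E\sum_{t\ge1}\Bigl(G_t+\frac{r_t}{t+1}\Bigr)\le M+\sum_{t\ge1}\frac{2M}{(t+1)\sqrt t}<\infty.\qedhere
\]
\end{proof}

From here on, fix a sample path on which this series converges and (A.2) holds.

\begin{proof}[Proof of Lemma~\ref{lem:min}]
By (A.2), $q$ is strongly convex and has a unique minimizer on $\cK$. As $\cK$ is compact, it suffices to show that every limit point $\D$ of $\{\D_{t_j}\}$ minimizes $q$. By~\eqref{eq:step} and~\eqref{eq:slow}, for each $i\in[k]$,
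\[
\frac1k\int\bigl(\hat g_t(\D_t)-\hat g_t(\D_t^{\,i\leftarrow x})\bigr)_+\,d\mu(x)\ \le\ G_t+\frac{4M}{t+1}\ \longrightarrow\ 0 .
\]
Bounded convergence along a subsequence gives $\int(q(\D)-q(\D^{i\leftarrow x}))_+\,d\mu(x)=0$. The integrand is continuous, so it vanishes on $\supp\mu=\cC$. Thus $\D[i]$ minimizes $x\mapsto q(\D^{i\leftarrow x})$ on the convex set $\cC$, whence
\begin{equation}\label{eq:column}
\langle\nabla q(\D)[i],\,x-\D[i]\rangle\ge0\qquad\text{for all }x\in\cC,\ i\in[k].
\end{equation}
Summing over the columns gives $\langle\nabla q(\D),\U-\D\rangle\ge0$ for all $\U\in\cK$. Since $q$ is convex, $\D$ minimizes $q$ on $\cK$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\D_{t_j}\to\D$ along a subsequence. By~\eqref{eq:slow} we may also assume that $\hat g_{t_j}\to q$ in $\cQ$. By Lemma~\ref{lem:min}, $\D$ is the minimizer of $q$ on $\cK$.

We now move to nearby times at which the slack is small. By Lemma~\ref{lem:sum}, there are positive numbers $\delta_j\to0$ with $\sum_{n\ge t_j}r_n/(n+1)\le\delta_j^2$. Let $s_j$ be the first $s\ge t_j$ with $r_s\le\delta_j$, which exists because the harmonic series diverges. By~\eqref{eq:slow},
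\[
\norm{\hat g_{s_j}-\hat g_{t_j}}\le\sum_{t_j\le n<s_j}\frac{2M}{n+1}\le\frac{2M}{\delta_j}\sum_{n\ge t_j}\frac{r_n}{n+1}\le2M\delta_j .
\]
Hence $\hat g_{s_j}\to q$, and Lemma~\ref{lem:min} gives $\D_{s_j}\to\D$. Since $r_{s_j}\to0$, both of its nonnegative terms tend to zero. The first shows that $\bar g_{s_j}\to q$, so $q\ge g$ on $\R^{m\times k}$. The second then shows that $q(\D)=g(\D)$.

Thus $q-g$ has an unconstrained minimum at $\D$, and $\nabla g(\D)=\nabla q(\D)$. Because $\D$ minimizes $q$ on $\cK$, it follows that $\D\in\cS$. Compactness of $\cK$ now gives $\dist(\D_t,\cS)\to0$.

For the last assertion, note that if $\hat g_{t_j}$ converges, then $\hat g_{t_j+1}$ has the same limit. Lemma~\ref{lem:min} and compactness therefore give $\D_{t+1}-\D_t\to0$. The limit points of a bounded sequence with vanishing increments form a connected set. If $\cS$ is totally disconnected, this set is a single point.
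\end{proof}

\paragraph{Separated clusters.} Assumption (A.1) excludes gaps between clusters. It can be dropped if $N_i\ge m+1$ for all $i$, with $\cC$ taken to be the convex hull of the compact set $\supp\mu$. Indeed, Step~3 searches all $N_{i_t}$-element subsets of the old set together with $x_t$. By Carath\'eodory's theorem, their convex hulls cover the segment from $\D_{t-1}[i_t]$ to $x_t$. So for each fixed $\theta\in(0,1]$, the proof of Lemma~\ref{lem:min} applies with the trial column $(1-\theta)\D_t[i]+\theta x$ in place of $x$. Letting $\theta\to0$ gives~\eqref{eq:column} for $x\in\supp\mu$, and by linearity for $x\in\cC$. The rest of the argument is unchanged.

\newpage
\section*{Supplement: Proof of Proposition~\ref{prop:spiral}}

This example serves only to justify the form of the conclusion in Theorem~\ref{thm:main}. We shape the boundary of $\cC$ so that $g$ has a spiral valley on it. Since $k=1$, dictionaries are vectors, which we write as $d=(w,\eta)\in\R^2\times\R$. Take $\lambda=0.9$ and put $e=(0,0,1)$.

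\paragraph{The set.} Introduce coordinates $(\rho,\theta)$ by $w=(0.02,0)+(0.01+\rho)(\cos\theta,\sin\theta)$. For a small $\epsilon>0$, let
\[
h=\epsilon\rho^7\bigl(2+\sin(1/\rho-\theta)\bigr)\quad\text{if }\rho>0,\qquad h=0\quad\text{otherwise}.
\]
We also regard $\rho$, $\theta$ and $h$ as functions of $d$. The function $h$ is $C^3$, with $\nabla h=O(\rho^5)$. It has no critical point with $\rho>0$, since $\partial_\theta h=0$ implies $\partial_\rho h=7h/\rho>0$. Define
\[
H(d)=\frac{(\eta-0.9)^2+\norm w^2/50}{\norm d^2},\qquad F(d)=\norm d^2\Bigl(H(d)-\frac1{64}+h\Bigr),
\]
and let $\cC=\{d\in Z:F(d)\le0\}$, where $Z=\{\norm w\le\frac14,\ 0.99\le\eta\le1.1\}$.

For $\epsilon=0$ we have $F=(\eta-0.9)^2-\eta^2/64+(\frac1{50}-\frac1{64})\norm w^2$. On $Z$, this function has a positive definite Hessian and $\partial_\eta F>0$. It is negative at $\eta=1.01$ and positive at $\eta=1.1$. These properties persist for small $\epsilon$. So $\cC$ is convex, contains $Z\cap\{\eta\le1.01\}$, and is bounded above by a $C^3$ graph $\Gamma=Z\cap\{F=0\}$.

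Let $P$ be the nearest-point projection onto $\cC$. For $\epsilon=0$, symmetry puts $P(10e)$ on the axis $w=0$, where $\rho=0.01$. Fix $\epsilon>0$ small enough that also $0.005\le\rho(P(10e))\le0.015$.

\paragraph{The distribution.} Let $B\subset\cC$ be the ball of radius $0.01$ about $e$. Let $\mu_0$ put mass $0.16$ on each of the four points $(\pm\frac14,0,1)$, $(0,\pm\frac14,1)$, mass $0.18$ on $e$, and mass $0.18$ uniformly on $B$. Its mean is $e$ and its covariance is $\diag(\frac1{50},\frac1{50},0)+\tau I$ for some $\tau>0$. By Riesz representation, there is a polynomial $\psi$ with $\int_B\psi v\,dx=\int_\cC v\,dx$ for all polynomials $v$ of degree at most two. For small $c>0$,
\[
\mu=\mu_0+c\,(\mathbf 1_\cC-\psi\mathbf 1_B)\,dx
\]
is a probability measure with the same mean and covariance, and $\mu\ge c\,\mathbf 1_\cC\,dx$. As $\cC$ is a convex body, (A.1) follows.

The loss is $\ell(x,d)=\frac12\norm x^2-(|\langle x,d\rangle|-\lambda)_+^2/(2\norm d^2)$, where the second term is zero for $d$ near $0$. This gives (A.3). For $x,d\in Z$ we have $0.91\le\langle x,d\rangle\le1.28$, so the code $(\langle x,d\rangle-\lambda)/\norm d^2$ lies in $[0.01,0.5]$. This gives (A.2) for every $t\ge1$. Near $\cC$, the moments of $\mu$ yield $g=\mathrm{const}-H/2$. In particular,
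\[
g=\mathrm{const}+h/2\quad\text{on }\Gamma .
\]
On $\cC$ we have $H\le\frac1{64}$, so $\partial_\eta H=2(\eta-0.9-\eta H)/\norm d^2>0$. Hence $\nabla g$ has no zero on $\cC$.

\paragraph{The exact minimizers.} Put $A_t=\frac1t\sum_{n\le t}\alpha_n^2$ and $z_t=\sum_{n\le t}\alpha_nx_n/(tA_t)$. Then $\hat g_t(d)$ equals $\frac12A_t\norm{d-z_t}^2$ up to a constant, and its minimizer on $\cC$ is $p_t=P(z_t)$. The point $z_t$ is a convex combination of the points $x_n/\alpha_n$, so it is bounded and its third coordinate exceeds $1.9$. Therefore $p_t\in\Gamma$. Moreover,
\begin{equation}\label{eq:z}
z_{t+1}-z_t=\frac{\alpha_{t+1}x_{t+1}-\alpha_{t+1}^2z_t}{tA_t}+O(t^{-2}),
\end{equation}
so $p_t$ and $\rho_t\defeq\rho(p_t)$ have increments $O(1/t)$.

Fix a large $T$, and condition on the event that the preliminary batch and $x_1,\dots,x_T$ all equal $e$. This event has positive probability and leaves the law of the later samples unchanged. On it $z_T=10e$, so $0.005\le\rho_T\le0.015$. No implied constant below depends on $T$.

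We first show that the iterates $d_t$ stay close to $p_t$. Suppose $s\defeq t-\lceil\sqrt t\,\rceil\ge T$. For $s<n\le t$, \eqref{eq:step} and~\eqref{eq:slow} give
\[
\hat g_t(d_t)\le\hat g_s(x_n)+O(t^{-1/2}),\qquad \hat g_s(p_s)\le\hat g_t(p_t)+O(t^{-1/2}).
\]
By strong convexity, $\norm{d_t-p_t}^2=O(\min_{s<n\le t}\norm{x_n-p_s}+t^{-1/2})$. By (A.1), this minimum exceeds $r$ with probability at most $\exp(-c'r^3\sqrt t\,)$ for some $c'>0$, so its mean is $O(t^{-1/6})$. Hence, for all $t\ge T$ except the first $O(\sqrt T)$,
\begin{equation}\label{eq:track}
\E\norm{d_t-p_t}=O(t^{-1/12}).
\end{equation}

\paragraph{The drift.} Let $\zeta$ be the first $t\ge T$ with $\rho_t\notin(0,0.02)$. For $T\le t<\zeta$, the point $z_t$ lies in a fixed compact set that projects into $\Gamma$ away from its rim. Near this set $P$ is $C^2$, by the inverse function theorem applied to normal coordinates outside the convex $C^3$ surface $\Gamma$. Its Jacobian $P'$ is symmetric and positive semidefinite, because $P$ is the gradient of the convex function $z\mapsto\max_{d\in\cC}(\langle z,d\rangle-\frac12\norm d^2)$. Also $P'(z)(z-P(z))=0$, because $P$ is constant on normal rays.

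Let $v$ be either $g$ or $\rho$, and define $\xi_t$ for $T\le t<\zeta$ by
\begin{equation}\label{eq:drift}
v(p_{t+1})-v(p_t)=-\frac{\langle\nabla v(p_t),P'(z_t)\nabla g(p_t)\rangle}{tA_t}+\xi_t .
\end{equation}
Set $\xi_t=0$ for $t\ge\zeta$. The numerator in~\eqref{eq:z} has conditional mean $-\nabla g(d_t)-\E_t[\alpha_{t+1}^2](z_t-d_t)$. Taylor's formula and $P'(z_t)(z_t-p_t)=0$ therefore give
\[
\xi_t=O(1/t),\qquad \E_t\xi_t=O\bigl(\norm{d_t-p_t}/t+t^{-2}\bigr).
\]
Apply Doob's $L^2$ inequality to the martingale part and~\eqref{eq:track} to the conditional means. This yields
\[
\E\sup_{t\ge T}\Bigl|\sum_{n=T}^t n^{1/16}\xi_n\Bigr|=O\bigl(T^{1/16-1/2}+T^{1/16-1/12}\bigr).
\]
For large $T$, there is thus an event of positive probability on which the supremum is at most $\frac12$ for both choices of $v$. We work on this event, and put $\beta=1/128$.

Summation by parts gives $|\sum_{s\le n<t}\xi_n|\le s^{-8\beta}$ for $T\le s\le t$. For $v=g$, the first term on the right of~\eqref{eq:drift} is nonpositive. For $v=\rho$ it is $O(\rho_t^5/t)$, since $P'(z_t)\nabla g(p_t)=\frac12\nabla(h\circ P)(z_t)$. So for finite $s,t$ with $T\le s\le t\le\zeta$,
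\begin{align}
h(p_t)&\le h(p_s)+2s^{-8\beta},\label{eq:mono}\\
\rho_t&\ge\rho_s-O\Bigl(\sum_{s\le n<t}\rho_n^5/n\Bigr)-s^{-8\beta}.\label{eq:rho}
\end{align}

\paragraph{The circle $\rho=0$ is approached slowly.} We claim that $t^{-\beta}\le\rho_t<0.02$ for all finite $t$ with $T\le t\le\zeta$, provided $T$ is large. This forces $\zeta=\infty$.

Suppose $\rho_t<t^{-\beta}$. Let $s$ be the last index in $[T,t)$ with $\rho_s\ge2s^{-\beta}$, which exists because $\rho_T\ge0.005$. As the increments are $O(1/n)$, we have $0<\rho_n\le3n^{-\beta}$ for $s\le n<t$. Then~\eqref{eq:rho} gives $\rho_t\ge2s^{-\beta}-O(s^{-5\beta})\ge t^{-\beta}$, a contradiction. The upper bound follows from~\eqref{eq:mono}:
\[
\epsilon\rho_t^7\le h(p_t)\le3\epsilon(0.015)^7+2T^{-8\beta}<\epsilon(0.02)^7 .
\]

\paragraph{There is no limit.} Discard the null sets of Lemma~\ref{lem:min} and Theorem~\ref{thm:main}, and suppose that $d_t\to p$. Along any subsequence on which $\hat g_t$ converges, both $d_t$ and $p_t$ tend to the minimizer of the limit. Hence $p_t\to p$. By Theorem~\ref{thm:main}, $p$ is stationary. It lies on $\Gamma$ away from the rim, so $\nabla h(p)=0$, and therefore $\rho_t\to0$.

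Choose a continuous branch of $\theta$ near $p$. The phase $\varphi_t=1/\rho_t-\theta(p_t)$ tends to infinity, and its increments are $O(t^{2\beta-1})$, which tends to zero. For large $j$, let $s<t$ be the first times at which the phase exceeds $2\pi j-\pi/2$ and $2\pi j+\pi/2$, respectively. As $j\to\infty$, we have $\sin\varphi_s\to-1$, $\sin\varphi_t\to1$ and $\rho_t/\rho_s\to1$. Consequently
\[
h(p_t)-h(p_s)=(2+o(1))\,\epsilon\rho_s^7\ge\epsilon s^{-7\beta}
\]
for large $j$, which contradicts~\eqref{eq:mono}. So $\{d_t\}$ fails to converge with positive probability.\qed

\end{document}
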